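# Diagonal-Augmented BFGS without Resets or Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured quasi-Newton methods combine secant information with a computable part of the Hessian, such as its diagonal. Their matrices can become indefinite, which is the usual explanation for why they need safeguards to converge globally. We show that positive definiteness is neither necessary nor sufficient. The diagonal can be inserted in the Hessian approximation or in its inverse, and before or after the BFGS update. Without safeguards, three of these four rules can converge to a non-stationary point of a strongly convex function, even when every matrix is positive definite and every line search is exact. They include the DA-BFGS update and the classical structured BFGS update. The fourth rule converges globally and Q-superlinearly from every symmetric initial matrix, provided that ascent directions are reversed. The proof rests on a Lyapunov function that the BFGS step contracts whatever the signs of the eigenvalues.

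**Index Terms:** Quasi-Newton methods, partial Hessian information, indefinite matrices, global convergence

## 1. INTRODUCTION

Many learning tasks, including logistic regression and the block subproblems of factorization machines, require the minimizer

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^p}f(x)\tag{1}$$

of a smooth strongly convex function. The Hessian is often too expensive to form, while its diagonal costs about as much as a gradient.

The BFGS method uses gradients only. Its global convergence was established by Powell [1] and by Byrd and Nocedal [2], and explicit global rates were obtained in [3–5]. These analyses track the trace and the logarithm of the determinant of the Hessian approximation. They require a positive definite initial matrix that is changed only by BFGS updates.

Structured methods also add the known part of the Hessian to the approximation, and this can create negative eigenvalues. Dennis, Martínez and Tapia [6] proved local superlinear convergence of structured BFGS. Global convergence has been obtained by switching between methods [7] or by controlling the spectrum of a positive definite seed matrix [8]. The Diagonal-Augmented BFGS (DA-BFGS) method of Mokhtari and Ingber [9] discards its secant information whenever the direction fails one of two tests. It converges globally at a linear rate, and its superlinear guarantee assumes that both the iterate and the matrix are already accurate. In [9], the lack of global convergence of earlier structured methods is attributed to negative eigenvalues.

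In this paper we ask whether negative eigenvalues are really the obstacle. We show that they are not, and that what matters is where the diagonal enters the update. To our knowledge, our global convergence result for indefinite matrices is new even for ordinary BFGS with inexact line searches.

We first recall BFGS and DA-BFGS (Section 2). We then list four ways of inserting the diagonal and present a method without resets (Section 3). We show that this method converges globally and superlinearly, and that the other three rules can fail (Section 4). We specialize the guarantees to the problems considered in [9] (Section 5) and conclude (Section 6). All proofs are in the Appendix.

## 2. BFGS AND DA-BFGS METHODS

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean or spectral, and $p\ge2$. The BFGS updates of a Hessian approximation $B$ and of its inverse $H$ are

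$$\mathcal U_k(B)=B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{2}$$

$$\mathcal V_k(H)=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{3}$$

The identity $\mathcal U_k(B)^{-1}=\mathcal V_k(B^{-1})$ holds whenever $B$ is symmetric and nonsingular and the denominators are nonzero.

Given a descent direction $d_k$, the step is $s_k=\epsilon_kd_k$. Fix $0<c_1<1/2$, $c_1<c_2<1$ and $0<\beta<1$, and consider the conditions

$$f(x_k+s_k)\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|.\tag{4}$$

We use two standard line searches [10]. *Backtracking*, which is used in [9], takes the first $\epsilon_k\in\{1,\beta,\beta^2,\dots\}$ that satisfies the first condition. A *strong Wolfe search* takes any $\epsilon_k>0$ that satisfies both, and takes $\epsilon_k=1$ whenever this qualifies.

Let $D_k$ be the diagonal part of $\nabla^2f(x_k)$. DA-BFGS uses $H_k=D_k^{-1}+A_k$ and chooses $A_{k+1}$ so that $H_{k+1}=\mathcal V_k(D_{k+1}^{-1}+A_k)$. It resets $A_k$ to zero if $d_k=-H_kg_k$ violates $-g_k^Td_k\ge\delta\|d_k\|^2$ or $\|d_k\|\ge\delta'\|g_k\|$, for given thresholds $\delta,\delta'>0$.

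## 3. MAIN RESULT

The change in the diagonal can be applied to $H_k$ or to $B_k=H_k^{-1}$, and either before or after the secant update. This gives four rules:

$$
\begin{aligned}
&\text{(i)}&&H_{k+1}=\mathcal V_k(H_k+D_{k+1}^{-1}-D_k^{-1}),\\
&\text{(ii)}&&H_{k+1}=\mathcal V_k(H_k)+D_{k+1}^{-1}-D_k^{-1},\\
&\text{(iii)}&&B_{k+1}=\mathcal U_k(B_k+D_{k+1}-D_k),\\
&\text{(iv)}&&B_{k+1}=\mathcal U_k(B_k)+D_{k+1}-D_k.
\end{aligned}
$$

Rule (i) is DA-BFGS without its reset. Rule (iii) is the structured BFGS update of [6], with the diagonal as the known part and $y_k$ as the secant vector. The four rules coincide on quadratic functions, but only (iv) is globally convergent in general.

We analyze (iv) as a special case of the update

$$B_{k+1}=\mathcal U_k(B_k)+\Delta_k,\qquad \|\Delta_k\|\le\frac Mm\sum_{j=k-m+1}^{k}\|s_j\|.\tag{5}$$

Here $M\ge0$ and the integer $m\ge1$ are fixed, $s_j=0$ for $j<0$, and the $\Delta_k$ are otherwise arbitrary symmetric matrices. The method does not need to know $M$.

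> **Algorithm 1: Reset-free structured BFGS**
>
> Choose $x_0$ and any symmetric $B_0$, for example $B_0=D_0$. While $g_k\ne0$:
> 1. Compute $d_k=-B_k^{-1}g_k$. If $g_k^Td_k>0$, replace $d_k$ by $-d_k$.
> 2. Choose $\epsilon_k$ by line search and set $x_{k+1}=x_k+\epsilon_kd_k$.
> 3. Compute $B_{k+1}$ by (5).

An iteration is undefined only if $\det B_k=0$ or $g_k^TB_k^{-1}g_k=0$ exactly. In that case we first add $\nu I$ to $B_k$. The polynomial $\nu\mapsto\det(B_k+\nu I)\,g_k^T\operatorname{adj}(B_k+\nu I)g_k$ has degree $2p-1$, so all but finitely many $\nu$ remove the degeneracy. We count this shift as part of $\Delta_{k-1}$, or of $B_0$. Taking $\nu$ small relative to $\|s_{k-1}\|$ increases $M$ by arbitrarily little. Nearly degenerate matrices receive no special treatment.

If the Hessian is $L'$-Lipschitz, then (5) covers the following choices.

- **Ordinary BFGS.** Take $\Delta_k=0$.
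- **Rule (iv).** Take $\Delta_k=D_{k+1}-D_k$, with $m=1$ and $M=L'$. Any other Lipschitz symmetric matrix function can replace the diagonal.
- **Exact secant equation.** Take $\Delta_k=\Pi_k(D_{k+1}-D_k)\Pi_k$, where $\Pi_k$ is the orthogonal projector onto $s_k^\perp$. Then $B_{k+1}s_k=y_k$.
- **Cyclic refresh.** At iteration $k$, add only the $i$th diagonal entry of $D_{k+1}-D_{k+1-p}$, where $i\equiv k \pmod p$ and $D_j=D_0$ for $j<0$. Here $m=p$ and $M=pL'$.

Rule (iv) requires a new linear solve at each iteration. The cyclic refresh has rank one, so (3) and the Sherman–Morrison formula maintain $B_k^{-1}$ in $O(p^2)$ operations, as in DA-BFGS, except at exact degeneracies.

## 4. CONVERGENCE ANALYSIS

We make the same assumptions as [9].

**Assumption 1.** *The function $f$ is twice differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.*

**Assumption 2.** *The Hessian $\nabla^2f$ is Lipschitz continuous with constant $L'$.*

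As is common in quasi-Newton analysis (see, e.g., [11]), we compare $B_k$ with the averaged Hessian $Q_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, which satisfies $Q_ks_k=y_k$. For a parameter $r\in(0,1]$, define

$$G(B,Q)=r^2BQ^{-1}B+(B-Q)Q^{-1}(B-Q).\tag{6}$$

This matrix is positive definite for every symmetric $B$ and every $Q\succ0$. Let $G_k=G(B_k,Q_k)$ and $G_k^+=G(\mathcal U_k(B_k),Q_k)$. Our Lyapunov function and its value just after the BFGS step are

$$\Psi_k=g_k^T\operatorname{adj}(G_k)\,g_k,\qquad \Psi_k^+=g_{k+1}^T\operatorname{adj}(G_k^+)\,g_{k+1},\tag{7}$$

where $\operatorname{adj}(G)=\det(G)G^{-1}$. The accuracy of the line search is measured by $\theta_k=g_{k+1}^Ts_k/g_k^Ts_k$.

**Lemma 1.** *Consider Algorithm 1 under Assumptions 1 and 2. For all $k$ and all $r\in(0,1]$,*

$$\Psi_k^+\le\max\{r^2,\theta_k^2\}\,\Psi_k.\tag{8}$$

Lemma 1 places no condition on the eigenvalues of $B_k$ or on the angle between $d_k$ and $g_k$. The next lemma bounds the effect of $\Delta_k$ and of the changing Hessian, with constants that do not depend on $B_k$.

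**Lemma 2.** *In the same setting, let $\eta_k=\frac4\mu(\|\Delta_k\|+\|Q_{k+1}-Q_k\|)$. Then*

$$G_k\succeq\frac{r^2\mu}{2}I,\qquad e^{-\eta_k/r}G_k^+\preceq G_{k+1}\preceq e^{\eta_k/r}G_k^+.\tag{9}$$

The line search forces $\eta_k\to0$, so the contraction in (8) eventually dominates. This gives an explicit global rate.

**Theorem 1.** *Consider Algorithm 1 with a strong Wolfe search, under Assumptions 1 and 2. Let $C_0=(M+L')\sqrt{(f(x_0)-f(x^*))/(c_1\mu^3)}$. For every $x_0$, every symmetric $B_0$ and every $n\ge1$,*

$$\|g_n\|\le c_2^{\,n}\left[\frac{2(\|B_0\|+L)}{c_2\mu}\exp\Big(\frac{4C_0\sqrt n}{c_2}\Big)\right]^{p-1}\|g_0\|.\tag{10}$$

For fixed $c_2$, the method therefore reaches $\|g_n\|\le\mathrm{tol}\,\|g_0\|$ within

$$O\Big(p\log\frac{2(\|B_0\|+L)}{\mu}+p^2C_0^2+\log\frac1{\mathrm{tol}}\Big)\tag{11}$$

iterations. A linear rate that eventually depends only on the line search parameters was proved in [4, 5] for $\Delta_k=0$ and $B_0\succ0$. Those bounds grow linearly with the trace of $B_0$ and diverge as $B_0$ approaches a singular matrix. The bound (11) is logarithmic in $\|B_0\|$ and does not involve $B_0^{-1}$.

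Superlinear convergence also holds, with no assumption on the accuracy of any $B_k$.

**Theorem 2.** *Consider Algorithm 1 with either line search, under Assumptions 1 and 2. For every $x_0$ and every symmetric $B_0$, either the method stops at $x^*$, or $x_k\to x^*$ Q-superlinearly. Only finitely many directions are reversed, and $\epsilon_k=1$ for all large $k$.*

Positive definiteness is thus unnecessary for rule (iv). Our last result shows that it is insufficient for the other rules.

**Theorem 3.** *For each of the rules (i), (ii) and (iii), and every $\kappa>1$, there are a function $f:\mathbb R^3\to\mathbb R$ satisfying Assumptions 1 and 2 with $L/\mu\le\kappa$, a point $x_0$, and a matrix $B_0\succ0$ with the following properties. The method $d_k=-B_k^{-1}g_k$ with exact line searches is well defined, and its steps are valid outputs of a strong Wolfe search. All matrices, before and after each update, are positive definite. Nevertheless, $x_k$ converges to a point at which $\nabla f\ne0$.*

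Theorem 3 is consistent with [9], because in our example for rule (i) the test $\|d_k\|\ge\delta'\|g_k\|$ would eventually trigger a reset. A test on the signs of the eigenvalues would never be triggered. The initial matrix in these examples is specially chosen and differs from $D_0$.

## 5. APPLICATIONS

### 5.1. Logistic Regression

Consider the average logistic loss with regularizer $\frac\lambda2\|x\|^2$ and feature vectors of norm at most $R$. The second and third derivatives of $\log(1+e^{-t})$ are bounded in absolute value by $1/4$ and $1/10$. Hence the assumptions hold with $\mu=\lambda$, $L=\lambda+R^2/4$ and $L'=R^3/10$. With $N$ samples, the gradient and the diagonal cost $O(Np)$ operations [9]. The cyclic version of Algorithm 1 therefore converges superlinearly from every starting point, with $O(Np+p^2)$ operations per nondegenerate iteration and $O(Np)$ per additional line search trial.

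### 5.2. Factorization Machines

When all latent vectors but one are fixed, the prediction of a factorization machine is affine in the remaining vector. With logistic loss and quadratic regularization, each subproblem of the alternating scheme in [9] is a logistic regression with offsets. The same guarantees apply to each subproblem, including when the initial matrix is carried over from the previous pass and is indefinite.

## 6. CONCLUSIONS

Among the four ways of adding the Hessian diagonal to BFGS, exactly one is globally convergent without resets for all positive definite initial matrices. It adds the change of the diagonal to the Hessian approximation after the secant update. Once ascent directions are reversed, this rule converges superlinearly from every symmetric initial matrix. The other three can fail without ever producing a negative eigenvalue. Our results assume exact arithmetic, the superlinear rate is asymptotic, and we make no claim about relative running times in practice.

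## APPENDIX

### A. Proofs of Lemmas 1 and 2

Rotating $g\neq0$ to the first coordinate axis shows that

$$g^T\operatorname{adj}(G)g=\|g\|^2\det(G|_{g^\perp}),\tag{12}$$

where $G|_{g^\perp}$ is the quadratic form $G$ restricted to $g^\perp$. In particular, this quantity is monotone in $G\succ0$.

A hat on $B_k$, $G_k$ or $G_k^+$ denotes multiplication by $Q_k^{-1/2}$ on both sides, so that $\hat G_k=r^2\hat B_k^2+(\hat B_k-I)^2$. Put

$$\ell_k=\|Q_k^{1/2}s_k\|,\qquad u_k=-Q_k^{1/2}s_k/\ell_k,\qquad \hat g_k=Q_k^{-1/2}g_k=a_ku_k+w_k,$$

where $w_k\perp u_k$. Since $s_k$ is a descent step, $a_k>0$. From $y_k=Q_ks_k$ and Step 1 we get

$$Q_k^{-1/2}g_{k+1}=\theta_ka_ku_k+w_k,\qquad \ell_k=(1-\theta_k)a_k,\qquad \hat B_ku_k=\sigma_k\hat g_k.\tag{13}$$

Here $|\sigma_k|=\epsilon_k/\ell_k$, and $\sigma_k<0$ exactly when the direction was reversed. Finally, define

$$q_k=g_k^TG_k^{-1}g_k,\qquad q_k^+=g_{k+1}^T(G_k^+)^{-1}g_{k+1},\qquad t_k=w_k^T(\hat G_k^+)^{-1}w_k.$$

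**Proof of Lemma 1.** We drop the index $k$. The scaled BFGS update is

$$\hat B^+=\hat B-\frac{\hat Buu^T\hat B}{u^T\hat Bu}+uu^T.$$

Since $\hat B^+u=u$, we have $\hat G^+=r^2\oplus K$ with respect to $\operatorname{span}(u)\oplus u^\perp$, for some $K\succ0$. Thus $t=w^TK^{-1}w$.

Let $v\perp\hat g$. By (13), $u^T\hat Bv=0$, and so $\hat B^+v=\hat Bv+(u^Tv)u$. Expanding the squares gives

$$\|\hat B^+v\|^2=\|\hat Bv\|^2+(u^Tv)^2,\qquad \|(\hat B^+-I)v\|^2=\|(\hat B-I)v\|^2-(u^Tv)^2.$$

Therefore

$$v^T\hat Gv=v^T\hat G^+v+(1-r^2)(u^Tv)^2=v^T(1\oplus K)v.$$

The forms $\hat G$ and $1\oplus K$ agree on $\hat g^\perp$, so (12) yields

$$q\det\hat G=\hat g^T\operatorname{adj}(1\oplus K)\hat g=(a^2+t)\det K.$$

Also $\det\hat G^+=r^2\det K$. Using (13), $\Psi=q\det G$ and $\Psi^+=q^+\det G^+$, we obtain

$$q^+=\frac{\theta^2a^2}{r^2}+t,\qquad \frac{\det G^+}{\det G}=\frac{r^2q}{a^2+t},\qquad \frac{\Psi^+}{\Psi}=\frac{\theta^2a^2+r^2t}{a^2+t}.\tag{14}$$

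The last identity implies (8). ∎

**Proof of Lemma 2.** For real $b$ we have $r^2b^2+(b-1)^2\ge r^2/(1+r^2)\ge r^2/2$. Hence $G(B,Q)\succeq r^2Q/2$, which gives the first claim.

Let $Q,Q'\succeq\mu I$, and put $\Delta=B'-B$ and $\Theta=Q'-Q$. For a vector $v$, the number $\gamma=(v^TG(B,Q)v)^{1/2}$ is the norm of the pair $(rBv,(B-Q)v)$ when both components carry the weight $Q^{-1}$. Replacing the pair by $(rB'v,(B'-Q')v)$ changes this norm by at most

$$\frac{(\sqrt2\|\Delta\|+\|\Theta\|)\|v\|}{\sqrt\mu}\le\frac{2\|\Delta\|+\sqrt2\|\Theta\|}{r\mu}\,\gamma.$$

Replacing the weight by $Q'^{-1}$ multiplies the squared norm by at most $1+\|\Theta\|/\mu$. Since $2\sqrt2+1<4$,

$$G(B',Q')\preceq\exp\Big(\frac{4(\|\Delta\|+\|\Theta\|)}{r\mu}\Big)G(B,Q).$$

Apply this in both directions to $(\mathcal U_k(B_k),Q_k)$ and $(B_{k+1},Q_{k+1})$. ∎

### B. Proof of Theorem 1

Strong convexity and $f(x_{k+1})\le f(x_k)$ give $-g_k^Ts_k\ge\frac\mu2\|s_k\|^2$. With the first condition in (4), this shows that for either line search

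$$\|s_k\|\le\frac{2\|g_k\|}{\mu},\qquad \sum_k\|s_k\|^2\le\frac{2(f(x_0)-f(x^*))}{c_1\mu}.\tag{15}$$

Comparing $Q_k$ and $Q_{k+1}$ with $\nabla^2f(x_{k+1})$ gives

$$\|Q_{k+1}-Q_k\|\le\tfrac{L'}2(\|s_k\|+\|s_{k+1}\|).\tag{16}$$

We may assume $g_n\ne0$, so that $s_n$ is defined. By (5), (15), (16), the Cauchy–Schwarz inequality and $n+1\le2n$,

$$\sum_{k<n}\eta_k\le\frac{4(M+L')}{\mu}\sum_{k\le n}\|s_k\|\le8C_0\sqrt n.$$

Take $r=c_2$. Since $|\theta_k|\le c_2$, the two lemmas and (12) give $\Psi_{k+1}\le c_2^2e^{(p-1)\eta_k/c_2}\Psi_k$. Moreover, (6), (9) and (12) give

$$\Psi_n\ge\Big(\frac{c_2^2\mu}{2}\Big)^{p-1}\|g_n\|^2,\qquad \Psi_0\le\Big(\frac{2(\|B_0\|+L)^2}{\mu}\Big)^{p-1}\|g_0\|^2.$$

Combining these bounds and taking square roots proves (10). ∎

### C. Proof of Theorem 2

Assume that the method does not stop. By (5), (15) and (16), $s_k\to0$ and $\eta_k\to0$. Unless stated otherwise we take $r=1$. Then $\hat G_k\succeq\hat B_k^2$ and $\hat G_k\succeq I/2$, so

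$$q_k\le\sigma_k^{-2},\qquad q_k\le2\|\hat g_k\|^2.\tag{17}$$

**Step 1: convergence.** We show that there is $r_0<1$ such that every step with large $k$ is either *long*, meaning $|\theta_k|\le r_0$, or *short*, meaning $\epsilon_k=1$ and $\max\{r_0,3/4\}<\theta_k<1$. We also show that the indices split into consecutive finite blocks $I_1,I_2,\dots$ with

$$\sum_{k\in I_j}\|s_k\|\le C\max_{k\in I_j}\|s_k\|,\qquad \max_{k\in I_j}\|g_k\|\le C\rho^j,\tag{18}$$

for some constants $C$ and $\rho<1$. For the strong Wolfe search, take $r_0=c_2$ and blocks of size one, and apply Theorem 1.

For backtracking, Taylor's formula gives, for $\alpha\in\{1,1/\beta\}$,

$$f(x_k+\alpha s_k)-f(x_k)=-\alpha a_k\ell_k+(\tfrac12+o(1))\alpha^2\ell_k^2.$$

Acceptance at $\alpha=1$ implies $\theta_k\ge-1+2c_1-o(1)$. If $\epsilon_k<1$, then $\alpha=1/\beta$ was rejected, so $\ell_k/a_k\ge\beta(2-2c_1-o(1))\ge\beta$ for large $k$. Thus any $r_0<1$ larger than $\max\{1-2c_1,1-\beta,3/4\}$ gives the dichotomy.

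If steps $k$ and $k+1$ are both short and $k$ is large, then (9), (13), (14) and (17) give

$$\ell_{k+1}=|\sigma_{k+1}|^{-1}\ge\sqrt{q_{k+1}}\ge e^{-\eta_k/2}\theta_ka_k\ge3e^{-\eta_k/2}\ell_k\ge2\ell_k.$$

Since $\ell_k\to0$, there are infinitely many long steps. End a block at each of them. The doubling of $\ell_k$ proves the first bound in (18). With (5) and (16), that bound implies $\sum_{k\in I_j}\eta_k\to0$.

Now consider $\Psi_k$ with $r=r_0$. By Lemmas 1 and 2, it grows by a factor of at most $1+o(1)$ inside a block. From the start of one block to the start of the next, it is multiplied by at most $r_0^2+o(1)$. Since $\Psi_k\ge(r_0^2\mu/2)^{p-1}\|g_k\|^2$, the second bound in (18) follows.

For both line searches, (15) and (18) now give $x_k\to x^*$ and $\sum_k\|s_k\|<\infty$. Hence $\sum_k\eta_k<\infty$.

**Step 2: comparison of two values of $r$.** Let a prime denote a quantity computed with $r=1/2$. Since $G'\preceq G\preceq4G'$, we have $t_k\le t_k'\le4t_k$ and $q_k'\le4q_k$. The ratios

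$$X_k=\Psi_k/\Psi_k',\qquad Y_k=\det G_k/\det G_k'$$

lie in $[1,4^p]$. For large $k$ we have $\theta_k^2\le1$, so (9) and (14) give

$$e^{3p\eta_k}\frac{X_{k+1}}{X_k}\ge\frac{\theta_k^2a_k^2+t_k}{\theta_k^2a_k^2+t_k'/4}\cdot\frac{a_k^2+t_k'}{a_k^2+t_k}\ge\frac{a_k^2+t_k'}{a_k^2+t_k'/4}\ge1,$$

$$e^{3p\eta_k}\frac{Y_{k+1}}{Y_k}\ge\frac{4q_k}{q_k'}\cdot\frac{a_k^2+t_k'}{a_k^2+t_k}\ge\frac{4q_k}{q_k'}\ge1.$$

The products of the left-hand sides over $k$ are bounded, so these sides tend to one. Therefore

$$t_k=o(a_k^2),\qquad q_k-q_k'/4=o(q_k).\tag{19}$$

Drop the index, and set $v=\hat G^{-1}\hat g$ and $z=(\hat B-I)v$. The matrices $\hat B,\hat G,\hat G'$ commute, and $4\hat G'=\hat G+3(\hat B-I)^2\preceq4\hat G$. Hence

$$\hat G^{-1}-(4\hat G')^{-1}\succeq\tfrac34(\hat B-I)^2\hat G^{-2}.$$

By (19), $\|z\|=o(\sqrt q)$.

Since $\hat G=I+2\hat B(\hat B-I)$, we have $\hat g=v+2\hat Bz$. Using $\hat Bu=\sigma\hat g$, we find

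$$a=u^Tv+2\sigma\hat g^Tz,\qquad \sigma q=u^T\hat Bv=u^Tv+u^Tz.$$

Also $\|\hat Bv\|^2\le v^T\hat Gv=q$, so $q=\hat g^Tv\le\|\hat g\|(\sqrt q+\|z\|)$. With (17), these relations give

$$a_k=\sigma_kq_k+o(\|\hat g_k\|)\le\sqrt{q_k}+o(\|\hat g_k\|),\qquad \sqrt{q_k}\le(1+o(1))\|\hat g_k\|.\tag{20}$$

**Step 3: the direction approaches the Newton direction.** On a short step, (17) gives $\sqrt{q_k}\le\ell_k<a_k/4$. By (20), $a_k=o(\|\hat g_k\|)$ along the short steps. Thus, along all steps,

$$\theta_k^2a_k^2\le r_0^2a_k^2+o(\|\hat g_k\|^2).$$

Next, (9), (13), (14), (16) and (19) give

$$\|\hat g_{k+1}\|^2=\theta_k^2a_k^2+\|w_k\|^2+o(\|\hat g_k\|^2),\qquad q_{k+1}=\theta_k^2a_k^2+o(\|\hat g_k\|^2).$$

By (20) at index $k+1$, we have $a_{k+1}^2\le\theta_k^2a_k^2+o(\|\hat g_k\|^2)$. Consequently,

$$a_{k+1}^2\le r_0^2a_k^2+o(\|\hat g_k\|^2),\qquad \|w_{k+1}\|^2\ge\|w_k\|^2-o(\|\hat g_k\|^2).\tag{21}$$

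Let $\xi_k=a_k^2/\|w_k\|^2\in(0,\infty]$, and suppose that $\xi_k\le T$ infinitely often for some finite $T$. At such indices, (21) gives $\xi_{k+1}\le r_0^2\xi_k+o(1)$, which is at most $T$ for large $k$. By induction this recursion holds for all large $k$, and so $\xi_k\to0$.

Since $\ell_k\le2a_k$, it follows that $\|s_k\|=o(\|g_k\|)$. By the first bound in (18), the total variation of the gradient over block $I_j$ is $o(\max_{k\in I_j}\|g_k\|)$. The ratio of the gradient norms at the starts of consecutive blocks then tends to one. This contradicts the second bound in (18). Hence $\|w_k\|=o(a_k)$.

**Step 4: unit steps.** We now have $\|\hat g_k\|/a_k\to1$. Thus (20) gives $q_k/a_k^2\to1$ and $\sigma_ka_k\to1$. In particular, only finitely many directions are reversed. Moreover,

$$(\hat B_k-I)u_k=(\sigma_ka_k-1)u_k+\sigma_kw_k\to0.$$

This is the Dennis–Moré condition [12], and the rest is standard. Since $Q_k-\nabla^2f(x_k)\to0$, we have $g_k=-\nabla^2f(x_k)d_k+o(\|d_k\|)$. Hence $\|d_k\|=O(\|g_k\|)$ and $-g_k^Td_k\ge(\mu-o(1))\|d_k\|^2$. Taylor's formula gives

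$$\nabla f(x_k+d_k)=o(\|d_k\|),\qquad f(x_k+d_k)-f(x_k)=\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

Because $c_1<1/2$, the unit step eventually satisfies (4). Then $\|g_{k+1}\|=o(\|g_k\|)$, which by Assumption 1 is Q-superlinear convergence. ∎

### D. Proof of Theorem 3

As in the nonconvex counterexamples for BFGS [13, 14], we prescribe the iterates first and construct the function last. Below, $\tau>0$ is sufficiently small and the constants in $O(\cdot)$ are absolute. We use two elementary facts.

- **(F1)** If all entries of $v$ have modulus at least $1/4$, then for every $z$ there is a diagonal $\Lambda$ with $\Lambda v=z$ and $\|\Lambda\|\le4\|z\|$.
- **(F2)** Suppose a symmetric $3\times3$ matrix $S$ satisfies $S\succeq I/2$ on a plane, and $v^TSv>2\|Sv\|^2$ for some $v$ outside that plane. Then $S\succ0$.

For (F2), let $w$ lie in the plane and minimize over $\|w\|$ to get $(\alpha v+w)^TS(\alpha v+w)\ge\alpha^2(v^TSv-2\|Sv\|^2)$.

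**The path.** Start from the orthonormal vectors

$$u_{-2}=\tfrac13(1,2,2)^T,\qquad u_{-1}=\tfrac13(2,1,-2)^T,\qquad x_0=\tfrac13(2,-2,1)^T.$$

For $k\ge0$, let $a_k=\tau4^{-k}$ and $\phi_k=\arcsin(a_k/\|x_k\|)$, and define

$$u_k=\cos\phi_k\,u_{k-2}+\sin\phi_k\,\frac{x_k}{\|x_k\|},\qquad x_{k+1}=x_k-a_ku_k.$$

By induction, $u_k$ is a unit vector, $u_k^Tx_k=a_k$, and $u_{k-1},u_k,x_{k+1}$ are mutually orthogonal. With $P_k=I-u_ku_k^T$ we have $x_{k+1}=P_kx_k$, so $\|x_k\|\le1$. Also $x_k=x_0+O(\tau)$ and $u_k=u_{k-2}+O(a_k)$. Hence $x_k$ has a nonzero limit, and (F1) applies to $x_k$, $u_k$ and $u_k+a_ku_{k+1}$.

Our function will satisfy $\nabla f(x_k)=x_k$. We therefore construct the matrices using $s_k=y_k=-a_ku_k$, and we write $\Lambda_k$ for the diagonal increment in the rule under consideration.

**Rules (i) and (ii).** Here $\mathcal V_k(H)=I+P_k(H-I)P_k$. We maintain

$$H_kx_k=a_k^2u_k,\qquad \|E_k\|\le\tfrac14,\quad\text{where }E_k=H_k-I+x_kx_k^T.\tag{22}$$

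For $k=0$, use (F1) to choose a diagonal $E_0=O(\tau^2)$ with $E_0x_0=a_0^2u_0$.

Given (22), both $H_kx_{k+1}=a_k^2u_k-a_kH_ku_k$ and $\mathcal V_k(H_k)x_{k+1}=P_kH_kx_{k+1}$ are $O(a_k)$. By (F1), there is a diagonal $\Lambda_k=O(a_k)$ such that $H_k+\Lambda_k$ for rule (i), or $\mathcal V_k(H_k)+\Lambda_k$ for rule (ii), maps $x_{k+1}$ to $a_{k+1}^2u_{k+1}$. Since $P_k$ fixes $x_{k+1}$ and $u_{k+1}$, both rules give $H_{k+1}x_{k+1}=a_{k+1}^2u_{k+1}$.

The new error $E_{k+1}$ equals $P_k(E_k+\Lambda_k)P_k$ or $P_kE_kP_k+\Lambda_k$. Thus $\|E_{k+1}\|\le\|E_k\|+O(a_k)$. Summing gives $\|E_{k+1}\|=O(\tau)$, which closes the induction.

Since $x_k^TH_kx_k=a_k^3>2a_k^4$, (F2) with the plane $x_k^\perp$ gives $H_k\succ0$, and hence $\mathcal V_k(H_k)\succ0$. For rule (i), the same plane and the vector $x_{k+1}$ give $H_k+\Lambda_k\succ0$. The search direction is $d_k=-a_k^2u_k$.

**Rule (iii).** We maintain

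$$B_ku_k=a_k^2x_k,\qquad \|B_ku_{k-1}-u_{k-1}\|\le a_k,\qquad \|B_k-P_k\|\le\tfrac14.\tag{23}$$

For $k=0$, take $B_0=P_0+E_0$, with a diagonal $E_0=O(\tau^2)$ such that $E_0u_0=a_0^2x_0$.

Given (23), put $v=u_k+a_ku_{k+1}$, so that $B_kv=O(a_k)$. By (F1), there is a diagonal $\Lambda_k=O(a_k)$ such that $S=B_k+\Lambda_k$ satisfies $Sv=a_ka_{k+1}^2x_{k+1}$. Let $z=Su_{k+1}-a_{k+1}^2x_{k+1}$. Then

$$Su_k=-a_kz,\qquad u_k^TSu_k=-a_ku_k^TSu_{k+1}=a_k^2z^Tu_{k+1}.$$

Since $u_{k+1}=u_{k-1}+O(a_k)$, (23) gives $z=u_{k+1}+O(a_k)$. The update is therefore defined and equals

$$B_{k+1}=\mathcal U_k(S)=S-\frac{zz^T}{z^Tu_{k+1}}+u_ku_k^T.$$

It follows that $B_{k+1}u_{k+1}=a_{k+1}^2x_{k+1}$, $B_{k+1}u_k=u_k$ and $B_{k+1}-P_{k+1}=B_k-P_k+O(a_k)$. Summing the last relation gives $\|B_{k+1}-P_{k+1}\|=O(\tau)$, which closes the induction.

Apply (F2) with the plane $u_k^\perp$. The inequalities

$$u_k^TB_ku_k=a_k^3>2\|B_ku_k\|^2,\qquad v^TSv=a_k^2a_{k+1}^3>2\|Sv\|^2$$

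give $B_k\succ0$ and $S\succ0$. The search direction is $d_k=-a_k^{-2}u_k$.

**The function.** Set $D_k^{-1}=I-\sum_{j\ge k}\Lambda_j$ for rules (i) and (ii), and $D_k=I-\sum_{j\ge k}\Lambda_j$ for rule (iii). These diagonal matrices have the required increments, and $D_k=I+O(a_k)$. Let $\chi$ be a fixed smooth function that is supported in the unit ball and equals one near the origin. Define

$$f(x)=\frac12\|x\|^2+\frac12\sum_{k\ge0}\chi\Big(\frac{4(x-x_k)}{a_k}\Big)(x-x_k)^T(D_k-I)(x-x_k).$$

For $j>k$ we have $\|x_j-x_k\|\ge a_k-\sum_{i>k}a_i=2a_k/3$, so the terms of the sum have disjoint supports. The $i$th derivative of the $k$th term is $O(a_k^{3-i})$ for $0\le i\le3$. Thus the series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. It follows that $\nabla^2f$ is Lipschitz and equals $I+O(\tau)$ everywhere. Assumptions 1 and 2 hold with $L/\mu\le\kappa$.

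By construction, $f(x_k)=\frac12\|x_k\|^2$, $\nabla f(x_k)=x_k$ and $\nabla^2f(x_k)=D_k$. For each rule, $d_k$ is a positive multiple of $-u_k$, and $\nabla f(x_{k+1})^Tu_k=0$. The exact line search therefore produces the prescribed path.

These steps satisfy (4), because $f(x_{k+1})-f(x_k)=\frac12g_k^Ts_k$ and $g_{k+1}^Ts_k=0$. The unit step never qualifies. For rules (i) and (ii) it leaves a fraction $1-O(a_k)>c_2$ of the slope, and for rule (iii) it increases $f$. Finally, $\nabla f(\lim x_k)=\lim x_k\ne0$. ∎

## REFERENCES

[1] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM-AMS Proceedings, vol. 9, 1976.

[2] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

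[3] A. Rodomanov, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.

[4] Q. Jin, R. Jiang, and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," arXiv:2404.16731, 2024.

[5] Q. Jin and A. Mokhtari, "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance," arXiv:2507.00361, 2025.

[6] J. E. Dennis Jr., H. J. Martínez, and R. A. Tapia, "Convergence theory for the structured BFGS secant method with an application to nonlinear least squares," *J. Optim. Theory Appl.*, vol. 61, pp. 161–178, 1989.

[7] W. Zhou and X. Chen, "Global convergence of a new hybrid Gauss-Newton structured BFGS method for nonlinear least squares problems," *SIAM J. Optim.*, vol. 20, pp. 2422–2441, 2010.

[8] F. Mannel and H. O. Aggrawal, "A structured L-BFGS method with diagonal scaling and its application to image registration," arXiv:2405.19834, 2024.

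[9] A. Mokhtari and A. Ingber, "A diagonal-augmented quasi-Newton method with application to factorization machines," in *Proc. IEEE ICASSP*, 2017.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[11] A. Rodomanov and Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," arXiv:2003.09174, 2020.

[12] J. E. Dennis Jr. and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, vol. 28, pp. 549–560, 1974.

[13] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, 1984.

[14] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, vol. 13, pp. 693–701, 2002.
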